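# Robust utility with an f-divergence penalty under negative discounting: a critical horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case model for a robust utility with a discounted $f$-divergence penalty when the bounded discount rate may be negative. The function $f$ is superlinear and $C^2$ with $f''>0$, and $\theta\in[0,1]$ denotes the infimum of the ratio of $1/f''$ to its least concave majorant. For a Brownian filtration and a deterministic negative rate $\delta$, an optimal model exists for every bounded payoff if and only if $(1-\theta)\exp\int_0^T|\delta_t|dt\le 1$. This is also the exact condition for the penalty to be convex. Beyond this horizon only existence is lost: for a Brownian filtration, a negative rate and a bounded payoff, there is never more than one optimal model. For random rates of either sign and a general filtration with trivial $\mathcal F_0$, we give a sufficient condition for existence and uniqueness. It always holds when $1/f''$ is concave.

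**Key words:** robust utility, model uncertainty, $f$-divergence, negative discount rate, $\Phi$-entropy, nonconvex duality.

**MSC Classification (2020):** 93E20, 91B16, 60G44, 49J45.

## 1 Introduction

An agent who doubts a reference model $P$ may evaluate a payoff under every alternative model $Q$, add a penalty for the distance from $Q$ to $P$, and keep the smallest result. In a dynamic setting the penalty is discounted together with the utility. The discount rate is usually taken to be positive. It need not be positive if it represents an interest rate, or a rate of time preference net of growth. We ask whether a worst-case model still exists in that case.

**Literature review of the discounted robust utility problem.** The discounted entropic penalty comes from the work of Hansen, Sargent and their coauthors [12]. Bordigoni, Matoussi and Schweizer [2] proved existence and uniqueness of the optimal model for it. Faidi, Matoussi and Mnif [10] replaced the entropy by an $f$-divergence. In terms of the density process $Z$ of $Q$, their problem is

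$$\inf_{Q}\ \mathbb E_P\Big[Z_T\,\xi+\int_0^T\delta_tS_tf(Z_t)\,dt+S_Tf(Z_T)\Big],\qquad S_t=e^{-\int_0^t\delta_sds}. \tag{1.1}$$

They obtain a unique minimizer when $\delta$ is positive, in which case each term of (1.1) is convex in $Z$.

Static divergence preferences are studied in [16, 5], and dynamic Cressie–Read penalties in [17]. Delarue and Lavigne [7] allow negative rates for entropic-type penalties written in terms of the Girsanov kernel. We know of no treatment of (1.1) with a negative rate and a general $f$. The running term is then concave.

**Main contributions.** The answer depends on $f$ through a single number. Let $w=1/f''$, let $\hat w$ be its least concave majorant on $(0,\infty)$, and set

$$\theta:=\inf_{x>0}\frac{w(x)}{\hat w(x)}\in[0,1],\qquad \theta:=0\ \text{ if }\hat w\equiv+\infty. \tag{1.2}$$

Under the standing assumptions of Subsection 2.1, we prove the following.

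1. For a Brownian filtration and a deterministic negative rate, (1.1) has a solution for every bounded $\xi$ if and only if $(1-\theta)S_T\le1$ (Theorem 3.2). For a constant rate, the critical horizon is
$$T^*=\frac1{|\delta|}\log\frac1{1-\theta}.$$
For every $T>T^*$, existence fails for some payoff taking at most three values.
2. For a Brownian filtration, a negative and possibly random rate, and a bounded payoff, there is at most one optimal model, whatever $f$ and $T$. The value has a dual representation with an attained optimum (Theorem 3.1).
3. For a general filtration and a random rate of either sign, an explicit condition (A3) gives existence and uniqueness for payoffs in the Orlicz class of [10]. If also $f'(0+)=-\infty$, the optimal model is equivalent to $P$ and is characterized by a first-order equation (Theorems 2.1 and 2.2).

The equality $\theta=1$ means that $1/f''$ is concave. This is the classical criterion for convexity of the $\Phi$-entropy $X\mapsto\mathbb Ef(X)-f(\mathbb EX)$; see Burbea and Rao [3], Latała and Oleszkiewicz [15], Chafaï [6], and recently Hu and Wang [14]. We use that criterion, in its form for Bregman divergences [1, 6]. Our dual problem is an instance of Toland's duality [18]. We solve it by a lattice argument in the tradition of Topkis [19]; a similar switching of controls is used for mean field games in [9].

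Section 2 treats rates of arbitrary sign. Section 3 treats negative rates and ends with examples in which $T^*$ is infinite, finite and zero. Three technical lemmas are proved in the Appendix.

## 2 Class of discount rates of arbitrary sign

### 2.1 The setting

Let $(\Omega,\mathcal F_T,\mathbb F,P)$ be a filtered probability space satisfying the usual conditions, with $0<T<\infty$ and $\mathcal F_0$ trivial. We write $\mathbb E$ for the expectation under $P$. Throughout the paper we assume:

**(H1)** $f:[0,\infty)\to\mathbb R$ is continuous, is $C^2$ on $(0,\infty)$ with $f''>0$, and satisfies $f(1)=f'(1)=0$.

**(H2)** $f(x)/x\to\infty$ as $x\to\infty$.

Thus $f\ge0$. We put $f'(0):=f'(0+)\in[-\infty,0)$ and $\psi(y):=\sup_{x\ge0}(xy-f(x))$ for $y\in\mathbb R$. We also assume throughout:

**(A1)** $\delta$ is progressively measurable and bounded.

**(A2)** $\xi$ is $\mathcal F_T$-measurable and $\mathbb E\,\psi(\gamma|\xi|)<\infty$ for all $\gamma>0$.

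With $\underline S:=e^{-T\|\delta\|_\infty}$ we have $\underline S\le S\le1/\underline S$.

**Definition 2.1.** Let $\mathcal M$ be the set of nonnegative RCLL martingales $Z$ with $\mathbb Ef(Z_T)<\infty$, and let $\mathcal D:=\{Z\in\mathcal M:Z_0=1\}$. We identify $Z\in\mathcal D$ with the model $dQ=Z_T\,dP$. For $Z\in\mathcal M$ we set

$$\mathcal R(Z):=\mathbb E\Big[S_Tf(Z_T)-\int_0^Tf(Z_t)\,dS_t\Big],\qquad\Gamma(Z):=\mathbb E[Z_T\xi]+\mathcal R(Z).$$

An *optimal model* is a minimizer of $\Gamma$ on $\mathcal D$.

These quantities are finite, because $0\le f(Z_t)\le\mathbb E[f(Z_T)|\mathcal F_t]$ and

$$Z_T|\xi|\le\gamma^{-1}\big(f(Z_T)+\psi(\gamma|\xi|)\big),\qquad\gamma>0. \tag{2.1}$$

The first bound also shows that $(f(Z_t))_{t\le T}$ is uniformly integrable.

**Remark 2.1.** In the notation of [10], $\xi=\mathcal U^\delta_{0,T}/\beta$, and the penalty is written under $P$, as in the proofs there. The normalization $f'(1)=0$ is harmless, since adding a multiple of $x-1$ to $f$ leaves $\mathcal R$ unchanged on $\mathcal D$.

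For a function $\varphi$ satisfying (H1), define

$$B_\varphi(y,x):=\varphi(y)-\varphi(x)-\varphi'(x)(y-x)\quad(x>0),\qquad B_\varphi(y,0):=0.$$

This function is nonnegative and lower semicontinuous on $[0,\infty)^2$.

A *weight* is an adapted process $k$ whose paths are $L$-Lipschitz for a deterministic constant $L$. We put

$$I_{\varphi,k}(Z):=\mathbb E\Big[k_T\varphi(Z_T)-\int_0^T\varphi(Z_t)\,dk_t\Big],$$

so that $\mathcal R=I_{f,S}$. If $Z\in\mathcal D$, $\mathbb E\varphi(Z_T)<\infty$ and $t_i=iT/j$, then Lemma 4.1 gives

$$\Big|I_{\varphi,k}(Z)-\sum_{i=0}^{j-1}\mathbb E\big[k_{t_i}B_\varphi(Z_{t_{i+1}},Z_{t_i})\big]\Big|\le\frac{LT}j\,\mathbb E\varphi(Z_T). \tag{2.2}$$

Finally, let

$$N(t):=\Big\|\frac1{S_t}\int_t^T\delta_s^-S_s\,ds\Big\|_\infty .$$

By (A1), $N$ is Lipschitz. The following condition is assumed only where stated.

**(A3)** $(1-\theta)N(t)<\theta$ for all $t\in(0,T]$.

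It implies $\theta>0$. When $\theta=1$ it holds for every $\delta$.

### 2.2 Existence of an optimal probability measure

We begin with estimates that need neither a sign condition nor convexity.

**Proposition 2.1.**

1. *For $Z\in\mathcal D$ we have $\mathcal R(Z)\ge\underline S\,\mathbb Ef(Z_T)$.*
2. *There is a constant $K$ such that $\Gamma(Z)\ge\frac12\underline S\,\mathbb Ef(Z_T)-K$ on $\mathcal D$.*
3. *Suppose that $Z^n\in\mathcal D$, $\sup_n\Gamma(Z^n)<\infty$ and $Z^n_T$ converges a.s. Then the limit is the terminal value of some $Z\in\mathcal D$, and $\Gamma(Z)\le\liminf_n\Gamma(Z^n)$.*

*Proof.* 1. By Lemma 4.1, $\sum_i\mathbb EB_f(Z_{t_{i+1}},Z_{t_i})=\mathbb Ef(Z_T)$. Apply (2.2) with $k=S$ and let $j\to\infty$.

2. Use part 1 and (2.1) with $\gamma=2/\underline S$.

3. By part 2, $c:=\sup_n\mathbb Ef(Z_T^n)$ is finite. By (H2), the sequence $(Z^n_T)$ is uniformly integrable, so it converges in $L^1$. The limit defines a martingale $Z$ with $Z_0=1$, and $\mathbb Ef(Z_T)\le c$ by Fatou's lemma.

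For each $t$ we have $Z^n_t\to Z_t$ in $L^1$. By Fatou's lemma, the sum in (2.2) with $(\varphi,k)=(f,S)$ is lower semicontinuous along $(Z^n)$. The error in (2.2) is at most $LTc/j$ for all $n$. Hence $\mathcal R(Z)\le\liminf_n\mathcal R(Z^n)$.

By (2.1),
$$\sup_n\mathbb E\big[Z_T^n|\xi|\mathbf 1_{\{|\xi|>b\}}\big]\le\frac c\gamma+\frac1\gamma\mathbb E\big[\psi(\gamma|\xi|)\mathbf 1_{\{|\xi|>b\}}\big].$$
Letting $b\to\infty$ and then $\gamma\to\infty$, we obtain $\mathbb E[Z^n_T\xi]\to\mathbb E[Z_T\xi]$. ∎

When $\theta>0$, we define $g$ by $g''=1/\hat w$ and $g(1)=g'(1)=0$. Then

$$g''\le f''\le g''/\theta. \tag{2.3}$$

In particular $0\le g\le f$, so $g$ extends continuously to $0$ and satisfies (H1). The function $1/g''$ is concave, so $B_g$ is jointly convex by Lemma 4.2. The next result transfers this convexity to the penalty built on $f$.

**Proposition 2.2.** *Under (A3), there are a convex functional $\mathcal K:\mathcal D\to\mathbb R$ and a finite measure $\mu$ on $[0,T]$, with $\mu([0,t])>0$ for all $t>0$, such that*

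$$\mathcal R(Z)=\mathcal K(Z)+\int_{[0,T]}\mathbb E\big[B_g(Z_T,Z_t)\big]\,\mu(dt). \tag{2.4}$$

*Moreover, $\mathcal R$ is strictly convex on $\mathcal D$.*

*Proof.* *First step: choice of a weight.* Let $a=(1-\theta)/\theta$ and
$$\rho(t):=\underline S\min_{t\le s\le T}\big(1-aN(s)\big).$$
By (A3), $\rho$ is Lipschitz, nondecreasing, nonnegative, and positive on $(0,T]$. Almost surely, for all $t$,

$$a\int_t^T\delta_s^-S_s\,ds\le aN(t)S_t\le S_t-\rho(t). \tag{2.5}$$

Define the weights
$$V_t:=S_t+a\int_0^t\delta_s^-S_s\,ds,\qquad k_t:=V_t+\max_{s\le t}\big(\rho(s)-V_s\big).$$
They satisfy

$$k\ge\rho,\qquad \dot k\ge\dot V=-\delta^+S+\theta^{-1}\delta^-S\ \text{ a.e.},\qquad k_T\le S_T. \tag{2.6}$$

The last inequality follows from (2.5), since
$$k_T=\max_{s\le T}\Big(S_T-S_s+a\int_s^T\delta^-_uS_u\,du+\rho(s)\Big).$$

*Second step: the decomposition.* We have
$$\mathcal R(Z)-I_{g,k}(Z)=\mathbb E\Big[(S_Tf-k_Tg)(Z_T)+\int_0^T(\delta_tS_tf+\dot k_tg)(Z_t)\,dt\Big].$$
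By (2.3) and (2.6), $S_Tf''-k_Tg''\ge0$ and
$$\delta Sf''+\dot kg''\ge\delta^+S(f''-g'')+\delta^-S(g''/\theta-f'')\ge0.$$
So $\mathcal R-I_{g,k}$ is convex. Since $k-\rho\ge0$, (2.2) and Lemma 4.2 show that $I_{g,k-\rho}$ is a pointwise limit of convex functionals. Therefore $\mathcal K:=\mathcal R-I_{g,\rho}$ is convex.

Let $\mu$ be the measure with $\mu([0,t])=\rho(t)$. As $g(Z_0)=0$,
$$I_{g,\rho}(Z)=\int_{[0,T]}\mathbb E[g(Z_T)-g(Z_t)]\,\mu(dt),$$
and Lemma 4.1 gives (2.4).

*Third step: strict convexity.* By (2.4), $\mathcal R$ is convex. Suppose that it is affine on the segment from $Z$ to $Z'$, and put
$$d(t):=\mathbb E\Big[\tfrac12g(Z_t)+\tfrac12g(Z'_t)-g\big(\tfrac12(Z_t+Z'_t)\big)\Big].$$
Every term of (2.4) is convex, so $d(T)=d(t)$ for $\mu$-almost every $t$. Right-continuity and uniform integrability give $d(t)\to d(0)=0$ as $t\downarrow0$. Since $\mu$ charges every $[0,t]$ with $t>0$, we get $d(T)=0$. The strict convexity of $g$ yields $Z_T=Z'_T$. ∎

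**Theorem 2.1.** *If $\mathcal R$ is convex on $\mathcal D$, an optimal model exists. Under (A3) there is exactly one optimal model.*

*Proof.* We follow the compactness argument of [2, 10]. The infimum is finite by Proposition 2.1. Let $(Z^n)$ be a minimizing sequence. By Komlós' lemma in the form of [8, Lemma A1.1], there are $\bar Z^n\in\operatorname{conv}(Z^n,Z^{n+1},\dots)$ such that $\bar Z^n_T$ converges a.s. By convexity, $(\bar Z^n)$ is still minimizing. Its limit is optimal by part 3 of Proposition 2.1. The second assertion follows from Proposition 2.2. ∎

### 2.3 Characterization of the optimal model

The proof of equivalence below applies Frittelli's perturbation [11], as in [2, 10], to the decomposition (2.4).

**Theorem 2.2.** *Assume (A3) and $f'(0)=-\infty$. Then the optimal model is equivalent to $P$. It is the only $Z\in\mathcal D$ with $Z_T>0$ for which*
$$\Xi(Z):=\xi+\int_0^T\delta_tS_tf'(Z_t)\,dt+S_Tf'(Z_T)$$
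*is almost surely constant.*

*Proof.* *First step: equivalence.* Let $Z$ be optimal and suppose that $P(Z_T=0)>0$. Since $Z_t\to1$ as $t\downarrow0$, there is $t_1>0$ such that $P(Z_T=0<Z_t)>0$ for all $t\le t_1$. Put $Z^\varepsilon=(1-\varepsilon)Z+\varepsilon$. By Lemma 4.2 and $B_g(1,1)=0$,
$$\varepsilon^{-1}\big(B_g(Z_T^\varepsilon,Z_t^\varepsilon)-B_g(Z_T,Z_t)\big)\le0.$$
On $\{Z_T=0<Z_t\}$ this quotient equals $(g(\varepsilon)-g(0))/\varepsilon+O(1)$. It tends to $-\infty$, because $g'(0+)=-\infty$ by (2.3).

The difference quotients of $\mathbb E[Z_T\xi]+\mathcal K(Z)$ are bounded above by convexity. Fatou's lemma and (2.4) then give $(\Gamma(Z^\varepsilon)-\Gamma(Z))/\varepsilon\to-\infty$. This contradicts optimality.

*Second step: a growth bound.* A positive concave function on $(0,\infty)$ is nondecreasing, so $g'$ is concave. Hence, for $x\ge2$,
$$xf'(x)\le\tfrac2\theta(x-1)g'(x)\le\tfrac4\theta g(x)\le\tfrac4\theta f(x).$$
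Integration gives $f(2x)\le2^{4/\theta}f(x)$ for $x\ge2$. On $(0,1]$, convexity gives $x|f'(x)|\le f(0)$. So there is a constant $c$ with

$$x|f'(x)|+\sup_{0\le x'\le2x}f(x')\le c\,(1+f(x)),\qquad x>0. \tag{2.7}$$

*Third step: the first-order condition.* Let $Z\in\mathcal D$ with $Z_T>0$. By (2.1) and (2.7), $Z_T\Xi(Z)$ is integrable. Let $H$ be a martingale with $H_0=0$ and $H_T/Z_T$ bounded. For small $|\varepsilon|$ we have $Z/2\le Z+\varepsilon H\le2Z$. Then (2.7) shows that $Z+\varepsilon H\in\mathcal D$ and justifies differentiation under the expectation:
$$\frac d{d\varepsilon}\Gamma(Z+\varepsilon H)\Big|_{\varepsilon=0}=\mathbb E[H_T\,\Xi(Z)].$$
If $Z$ is optimal, this vanishes for all such $H$, so $\Xi(Z)$ is constant.

Conversely, suppose that $\Xi(Z)$ is constant. By convexity, $\Gamma(Z')\ge\Gamma(Z)$ for every $Z'\in\mathcal D$ with $Z'_T/Z_T$ bounded. For a general $Z'\in\mathcal D$, apply this to the densities
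$$Z^n_T=\frac{Z'_T\wedge nZ_T}{\mathbb E[Z'_T\wedge nZ_T]}.$$
We have $Z^n_t\to Z'_t$ a.s. for each $t$, and $Z^n\le2Z'$ for large $n$. By (2.7) and dominated convergence, $\Gamma(Z^n)\to\Gamma(Z')$. Thus $Z$ is optimal. ∎

## 3 Class of negative discount rates

In this section, $\mathbb F$ is the augmented filtration of a Brownian motion $W$ of any finite dimension, with first coordinate $W^1$. Except in Corollary 3.1, we assume:

**(A′1)** $\delta$ satisfies (A1) and $\delta<0$, $dt\otimes dP$-a.e.

The process $S$ is then strictly increasing.

### 3.1 Dual description and uniqueness of the optimal model

In this subsection $\xi$ is bounded. We remove the constraint $Z_0=1$ with a multiplier $p\in\mathbb R$ and set
$$m(p):=\inf_{Z\in\mathcal M}\big(\Gamma(Z)-pZ_0\big).$$
Let $\mathcal M_p$ be the set of minimizers.

The function $\psi$ is convex and $C^1$, with $\psi(0)=0$ and $\psi(-\infty)=-f(0)$. Its derivative equals $(f')^{-1}$ on $(f'(0),\infty)$ and vanishes elsewhere. The Fenchel gap
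$$F(x,y):=f(x)+\psi(y)-xy$$
is nonnegative, and vanishes exactly when $x=\psi'(y)$.

For a bounded progressively measurable process $y$, put

$$X^y_t:=\int_0^ty_s\,dS_s,\qquad\bar y:=\frac{p-\xi+X^y_T}{S_T},\qquad J_p(y):=\mathbb E\Big[\int_0^T\psi(y_t)\,dS_t-S_T\psi(\bar y)\Big].$$

Let $Z^y$ be the bounded martingale with $Z^y_T=\psi'(\bar y)$. For $Z\in\mathcal M$ we have $\mathbb E\int_0^TZ_ty_t\,dS_t=\mathbb E[Z_TX_T^y]$, and therefore

$$\Gamma(Z)-pZ_0+\mathbb E\int_0^TF(Z_t,y_t)\,dS_t=J_p(y)+\mathbb E\big[S_TF(Z_T,\bar y)\big]. \tag{3.1}$$

Fix any $M\ge|p|+\|\xi\|_\infty+1$. Let $\mathcal Y$ be the set of progressively measurable processes with values in $[-M,M]$. We write $\Pi_n$ for the projection of $[-\infty,\infty]$ onto $[-n,n]$.

**Proposition 3.1.** *We have $m(p)=\inf_{\mathcal Y}J_p\in\mathbb R$, and*
$$\mathcal M_p=\{Z^y:\ y\text{ minimizes }J_p\text{ on }\mathcal Y\}.$$
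*Every such minimizer satisfies $Z^y=\psi'(y)$, $dt\otimes dP$-a.e.*

*Proof.* *First step: truncation.* Fix $\omega$. Let $\nu$ be the probability on $[0,T]$ that equals $dS/S_T$ on $(0,T]$ and has mass $1/S_T$ at $0$. Put $Y(0)=p-\xi$ and $Y(t)=y_t$ for $t>0$. Then $\bar y=\nu[Y]$, and the random variable inside $J_p(y)$ equals
$$S_T\big(\nu[\psi(Y)]-\psi(\nu[Y])\big)-\psi(p-\xi).$$
Since $\Pi_M(p-\xi)=p-\xi$, Lemma 4.3 gives $J_p(\Pi_My)\le J_p(y)$ for every bounded $y$.

*Second step: equality of the values.* Let $Z\in\mathcal M$ and $y^n=\Pi_nf'(Z)$. The number $y^n_t$ lies between $0$ and $f'(Z_t)$, so
$$0\le F(Z_t,y_t^n)\le F(Z_t,0)=f(Z_t).$$
Moreover $F(Z_t,y^n_t)\to0$. The first step, (3.1) and dominated convergence give

$$J_p(\Pi_Mf'(Z))\le\limsup_nJ_p(y^n)\le\Gamma(Z)-pZ_0. \tag{3.2}$$

Conversely, (3.1) gives $\Gamma(Z^y)-pZ^y_0\le J_p(y)$ for $y\in\mathcal Y$, with equality exactly when $Z^y=\psi'(y)$ a.e. Hence the two infima agree. They are finite because $J_p$ is bounded on $\mathcal Y$. It also follows that every minimizer $y$ satisfies $Z^y\in\mathcal M_p$ and $Z^y=\psi'(y)$ a.e.

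*Third step: every element of $\mathcal M_p$ has this form.* Let $Z\in\mathcal M_p$. By (3.2), $y:=\Pi_Mf'(Z)$ is a minimizer. We have $|\bar y|\le M-1/S_T\le M':=M-\underline S$, so
$$\psi'(-M')\le Z^y=\psi'(y)\le\psi'(M')\quad\text{a.e.}$$
Recall that $\psi'$ is strictly increasing on $(f'(0),\infty)$. The upper bound therefore excludes $f'(Z_t)>M$. The lower bound excludes $f'(Z_t)<-M$, since that inequality would imply $f'(0)<-M$.

Thus $y=f'(Z)$ a.e., and the integral of $F$ in (3.1) vanishes. It follows that $F(Z_T,\bar y)=0$, that is, $Z=Z^y$. ∎

The functional $J_p$ need not be convex. We will use maxima and minima of paths in place of convex combinations. Write $e(y):=J_p(y)-m(p)\ge0$.

**Lemma 3.1.**

1. *For $y,y'\in\mathcal Y$ there are $y^\vee,y^\wedge\in\mathcal Y$, with values in $\{y_t,y'_t\}$ at each time $t$, such that*
$$X^{y^\vee}=X^y\vee X^{y'},\qquad X^{y^\wedge}=X^y\wedge X^{y'},\qquad e(y^\vee)+e(y^\wedge)=e(y)+e(y').$$
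2. *If $y^n\in\mathcal Y$ and $\sum_ne(y^n)<\infty$, then each of $\limsup_nX^{y^n}$ and $\liminf_nX^{y^n}$ is of the form $X^y$ with $y\in\mathcal Y$ and $e(y)=0$.*

*Proof.* 1. Set $(y^\vee,y^\wedge)=(y,y')$ on $\{X^y>X^{y'}\}$, and $(y^\vee,y^\wedge)=(y',y)$ elsewhere. The first two identities follow from the chain rule for the positive part of a Lipschitz function. At each $(t,\omega)$ the new controls are a permutation of the old ones. The same is true of the terminal values of $X$. This proves the third identity.

2. We first prove a closure property: if $v^n\in\mathcal Y$ and $X^{v^n}_t\to X_t$ a.s. for every $t$, then $X=X^v$ for some $v\in\mathcal Y$ with $e(v)\le\liminf_ne(v^n)$.

Indeed, $\mathcal Y$ is weakly compact in the space of progressively measurable elements of $L^2(dS\,dP)$. Take a weak limit $v$ along a subsequence realizing the lower limit. The map $y\mapsto X^y_t$ is linear and bounded into $L^2(P)$, so $X=X^v$. The integral term of $J_p$ is convex and continuous on $\mathcal Y$, hence weakly lower semicontinuous. The terminal term converges by bounded convergence. This proves the closure property.

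By part 1 and induction, $\max_{n\le j\le l}X^{y^j}$ comes from a control with excess $e$ at most $\sum_{j\ge n}e(y^j)$. Apply the closure property as $l\to\infty$, and again as $n\to\infty$. The argument for the lower limit uses minima instead. ∎

**Proposition 3.2.**

1. *For every $p$, the set $\mathcal M_p$ is nonempty and totally ordered.*
2. *The function $p\mapsto p+m(p)$ has a maximizer $p^*$, and there are $Z^\ell,Z^u\in\mathcal M_{p^*}$ with $Z^\ell_0\le1\le Z^u_0$.*

*Proof.* 1. Part 2 of Lemma 3.1, applied to a sequence with $e(y^n)\le2^{-n}$, gives a minimizer of $J_p$. So $\mathcal M_p\neq\emptyset$.

Let $Z=Z^y$ and $Z'=Z^{y'}$ with $e(y)=e(y')=0$. Then $e(y^\vee)=0$. By Proposition 3.1, the martingale $\tilde Z:=Z^{y^\vee}$ satisfies
$$\tilde Z_T=Z_T\vee Z'_T,\qquad \tilde Z_t=\psi'(y^\vee_t)\in\{Z_t,Z'_t\}\quad dt\otimes dP\text{-a.e.}$$
Letting $t\downarrow0$, we find that the constant $\tilde Z_0$ equals $Z_0$ or $Z'_0$. In the first case $\mathbb E[Z_T\vee Z'_T]=\mathbb EZ_T$, so $Z'\le Z$. In the second case $Z\le Z'$.

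2. The function $m$ is finite and concave, hence continuous. The constant martingales $0$ and $2$ show that $p+m(p)\to-\infty$ as $|p|\to\infty$. So a maximizer $p^*$ exists. For $Z\in\mathcal M_p$,
$$p+m(p)\le p^*+m(p^*)\le p^*+\Gamma(Z)-p^*Z_0=p^*+m(p)+(p-p^*)Z_0.$$
Hence $Z_0\ge1$ if $p>p^*$, and $Z_0\le1$ if $p<p^*$.

Take $M=|p^*|+\|\xi\|_\infty+2$ and $p_n=p^*+2^{-n}$. Let $y^n$ minimize $J_{p_n}$, with associated martingale $Z^n\in\mathcal M_{p_n}$. On $\mathcal Y$ we have $|J_{p_n}-J_{p^*}|\le2^{-n}\psi'(M)$. So the excesses of the $y^n$ for $J_{p^*}$ are summable.

Since $\psi'$ is continuous and nondecreasing, Lemma 3.1 yields $Z^u\in\mathcal M_{p^*}$ with $Z^u_T=\limsup_nZ^n_T$. The $Z^n$ are uniformly bounded, so $Z_0^u\ge\limsup_nZ^n_0\ge1$. We obtain $Z^\ell$ in the same way from $p^*-2^{-n}$ and the lower limit. ∎

**Theorem 3.1.** *Let the filtration be Brownian, assume (A′1), and let $\xi$ be bounded. Then there is at most one optimal model, and its density is bounded. Moreover, if $\pi\in[0,1]$ satisfies $\pi Z_0^u+(1-\pi)Z_0^\ell=1$, then*

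$$\inf_{\mathcal D}\Gamma=\max_{p\in\mathbb R}\ \min_{y\ \mathrm{bounded}}J_p(y)=\pi\,\Gamma(Z^u)+(1-\pi)\,\Gamma(Z^\ell). \tag{3.3}$$

*Proof.* By Propositions 3.1 and 3.2, the last two members of (3.3) equal $p^*+m(p^*)$. This number is a lower bound for $\Gamma$ on $\mathcal D$. The bound is attained if $Z_0^\ell=1$ or $Z^u_0=1$.

Otherwise $0<\pi<1$. For $0<h<T$, the intermediate value theorem gives an event $C_h=\{W^1_h\le c_h\}$ such that

$$\mathbb E[(Z^u_T-Z^\ell_T)\mathbf 1_{C_h}]=\pi(Z^u_0-Z^\ell_0). \tag{3.4}$$

Then $Z^h_T:=Z^u_T\mathbf 1_{C_h}+Z_T^\ell\mathbf 1_{C_h^c}$ defines an element of $\mathcal D$, bounded uniformly in $h$. The same formula gives $Z^h_t$ for $t\ge h$.

For every integrable random variable $U$,
$$\big|\mathbb E[U\mathbf 1_{C_h}]-P(C_h)\,\mathbb EU\big|\le\mathbb E\big|\mathbb E[U|\mathcal F_h]-\mathbb EU\big|\longrightarrow0\qquad(h\downarrow0).$$
Applied in (3.4), this gives $P(C_h)\to\pi$. Applied to the pathwise costs of $Z^u$ and $Z^\ell$, it gives
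$$\Gamma(Z^h)\to\pi\Gamma(Z^u)+(1-\pi)\Gamma(Z^\ell),$$
since the interval $[0,h]$ contributes $O(h)$. This proves (3.3).

The optimal models are therefore the elements of $\mathcal M_{p^*}$ with initial value $1$. They are bounded by Proposition 3.1. Any two of them are ordered and have the same mean, so they coincide. ∎

**Remark 3.1.** By (3.3), the infimum is always reached by tossing one coin at time $0$ and then following $Z^u$ or $Z^\ell$. A Brownian filtration needs a positive time to produce the coin, and the delay has a cost because $S$ increases. This is how existence can fail.

### 3.2 The critical horizon

We first show that an optimal model cannot move before any information about the payoff has arrived.

**Lemma 3.2.** *Let $\delta$ be deterministic and $0<\tau<T$. Let $\xi$ be a bounded function of $W':=(W_t-W_\tau)_{\tau\le t\le T}$. Then an optimal model satisfies $Z=1$ on $[0,\tau]$.*

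*Proof.* Write $Z_T=\Phi(W|_{[0,\tau]},W')$. Put $\tilde W_t=\sqrt2\,W_{t/2}$ for $t\le\tau$, and $\tilde Z_T=\Phi(\tilde W,W')$.

The pair $(\tilde W,W')$ has the law of $(W|_{[0,\tau]},W')$ and is independent of the increments of $W$ on $[\tau/2,\tau]$. Hence $\tilde Z\in\mathcal D$ and $\mathbb E[\tilde Z_T\xi]=\mathbb E[Z_T\xi]$. Moreover, $\tilde Z_t$ has the law of $Z_{(2t)\wedge\tau}$ for $t\le\tau$, and the law of $Z_t$ for $t\ge\tau$.

The function $u(t):=\mathbb Ef(Z_t)$ is continuous and nondecreasing, and
$$0\le\Gamma(\tilde Z)-\Gamma(Z)=-\int_0^\tau\big(u((2t)\wedge\tau)-u(t)\big)\,dS_t.$$
As $S$ is strictly increasing, the integrand vanishes identically. Thus $u(\tau)=u(2^{-n}\tau)\to u(0)=0$, which gives $Z_\tau=1$. ∎

For $r\in(0,1)$ and $x\in\mathbb R^2$, write $\langle x\rangle=rx_1+(1-r)x_2$. Functions and products of vectors are taken coordinatewise.

**Lemma 3.3.** *If $\theta<\lambda<1$, there are $r\in(0,1)$ and $\zeta\in\mathbb R^2$ such that*
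$$\Lambda(x):=\langle f(x)+\zeta x\rangle-\lambda f(\langle x\rangle)$$
*has two global minimizers $x',x''$ on $[0,\infty)^2$ with $\langle x'\rangle<\langle x''\rangle$.*

*Proof.* In dimension one, the least concave majorant is the supremum over two-point averages. By (1.2), there are therefore $r\in(0,1)$ and $x\in(0,\infty)^2$ with $w(\langle x\rangle)<\lambda\langle w(x)\rangle$.

Let $\Lambda_0$ be $\Lambda$ with $\zeta=0$. Its second derivative at $x$ in the direction $w(x)$ is
$$\langle w(x)\rangle-\lambda\frac{\langle w(x)\rangle^2}{w(\langle x\rangle)}<0.$$
So the convex envelope satisfies $\operatorname{conv}\Lambda_0(x)<\Lambda_0(x)$.

Since $\Lambda_0\ge(1-\lambda)\langle f(\cdot)\rangle$, the function $\Lambda_0$ is superlinear. For a lower semicontinuous superlinear function on $\mathbb R^n$, every finite value of the convex envelope is attained by a finite convex combination [13, Section X.1.5]. At $x$, such a combination involves at least two distinct points.

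As $x$ is interior, $\operatorname{conv}\Lambda_0$ has a supporting affine function there. The difference between $\Lambda_0$ and this function is nonnegative, and vanishes at each point of the combination. Up to a constant, this difference is $\Lambda$ for a suitable $\zeta$.

Finally, $\Lambda$ is strictly convex on each segment where $\langle\cdot\rangle$ is constant. Distinct minimizers therefore have distinct averages. ∎

We can now state the main result.

**Theorem 3.2.** *Let the filtration be Brownian, and let $\delta$ be deterministic, bounded and negative a.e. The following are equivalent:*

*(i) $(1-\theta)S_T\le1$;*

*(ii) the penalty $\mathcal R$ is convex on $\mathcal D$;*

*(iii) an optimal model exists for every $\xi$ satisfying (A2);*

*(iv) an optimal model exists for every $\xi$ taking at most three values.*

*Proof.* Here $N(t)=S_T/S_t-1<S_T-1$ for $t>0$. So (i) implies (A3), and hence (ii) by Proposition 2.2. Theorem 2.1 shows that (ii) implies (iii), and (iii) clearly implies (iv).

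Assume now that $(1-\theta)S_T>1$. We construct a payoff for which (iv) fails.

*First step: the payoff.* Choose $\tau\in(0,T)$ so small that $\lambda:=1-S_\tau/S_T>\theta$. Take $r,\zeta,x',x''$ from Lemma 3.3. Choose $q\in(0,1)$ and $z>0$ with
$$q\,\frac{\langle x'\rangle+\langle x''\rangle}2+(1-q)z=1.$$
Put $c=-(1-\lambda)f'(z)$, so that $z$ minimizes $\chi(x):=(1-\lambda)f(x)+cx$ on $[0,\infty)$. Set
$$v:=S_T\big(q\min\Lambda+(1-q)\chi(z)\big).$$

Let $0<h<\min(\tau,(T-\tau)/2)$. Choose three events:

- $A_0\in\sigma(W^1_h)$, of probability $1/2$;
- $A_1\in\sigma(W^1_{\tau+h}-W^1_\tau)$, of probability $q$;
- $A_2\in\sigma(W^1_T-W^1_{T-h})$, of probability $r$.

Define
$$\xi:=S_T\big(\zeta_1\mathbf 1_{A_1\cap A_2}+\zeta_2\mathbf 1_{A_1\setminus A_2}+c\,\mathbf 1_{A_1^c}\big).$$
Neither $v$ nor $\|\xi\|_\infty$ depends on $h$.

*Second step: a static inequality.* We claim that every $Z\in\mathcal D$ satisfies

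$$G(Z):=\mathbb E\big[Z_T\xi+S_Tf(Z_T)-\lambda S_Tf(Z_{T-h})\big]\ge v. \tag{3.5}$$

Let
$$x_1=\frac{\mathbb E[Z_T\mathbf 1_{A_2}|\mathcal F_{T-h}]}r,\qquad x_2=\frac{\mathbb E[Z_T\mathbf 1_{A_2^c}|\mathcal F_{T-h}]}{1-r}.$$
Then $\langle x\rangle=Z_{T-h}$. Since $A_2$ is independent of $\mathcal F_{T-h}$, Jensen's inequality gives
$$\mathbb E[f(Z_T)|\mathcal F_{T-h}]\ge\langle f(x)\rangle\ge f(Z_{T-h}).$$
Conditionally on $\mathcal F_{T-h}$, the variable in (3.5) therefore has mean at least $S_T\Lambda(x)$ on $A_1$, and at least $S_T\chi(Z_{T-h})$ on $A_1^c$. This proves (3.5).

*Third step: the cost of an optimal model.* Suppose that $Z$ is optimal, and let $u(t)=\mathbb Ef(Z_t)$. By Lemma 3.2, $u=0$ on $[0,\tau]$. Comparison with the model $P$ and Proposition 2.1 give $u(T)\le2\|\xi\|_\infty/\underline S$. As $u$ is nondecreasing,
$$\int_0^Tu\,dS\le(S_T-S_\tau)\,u(T-h)+(S_T-S_{T-h})\,u(T).$$
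Since $S_T-S_\tau=\lambda S_T$, there is a constant $K_1$ independent of $h$ such that

$$\Gamma(Z)\ge G(Z)-K_1h\ge v-K_1h. \tag{3.6}$$

*Fourth step: a cheaper model.* Let $\hat x=x''$ on $A_0$ and $\hat x=x'$ on $A_0^c$. Put
$$\hat Z_T:=\hat x_1\mathbf 1_{A_1\cap A_2}+\hat x_2\mathbf 1_{A_1\setminus A_2}+z\mathbf 1_{A_1^c}.$$
Then $\hat Z\in\mathcal D$, it is bounded uniformly in $h$, and $G(\hat Z)=v$.

Let $\eta:=q(\langle x''\rangle-\langle x'\rangle)/2>0$. On $[h,\tau]$, the process $\hat Z$ equals $1+\eta$ on $A_0$ and $1-\eta$ on $A_0^c$. On $[\tau+h,T-h]$ it equals $\hat Z_{T-h}$. The three remaining intervals have length $h$. So there is a constant $K_2$ independent of $h$ such that

$$\Gamma(\hat Z)\le v-(S_\tau-1)\,\frac{f(1+\eta)+f(1-\eta)}2+K_2h. \tag{3.7}$$

The subtracted term is positive and does not depend on $h$. For small $h$, (3.6) and (3.7) give $\Gamma(\hat Z)<\Gamma(Z)$. Hence $\xi$ has no optimal model. ∎

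If the rate may also vanish on an interval, uniqueness can fail as well.

**Corollary 3.1.** *Let the filtration be Brownian and fix $T$. The following are equivalent:*

*(i) $1/f''$ is concave;*

*(ii) for every $\delta$ satisfying (A1) and every bounded $\xi$, there is at least one optimal model;*

*(iii) for every such $\delta$ and $\xi$, there is at most one optimal model.*

*Proof.* If $\theta=1$, Theorem 2.1 gives (ii) and (iii).

Let $\theta<1$, and choose $b>0$ with $(1-\theta)e^{bT/2}>1$. For $\delta\equiv-b$, Theorem 3.2 shows that (ii) fails.

To disprove (iii), take $\delta=-b\,\mathbf 1_{(T/2,T]}$. Consider the problem on $[T/2,T]$ in the filtration of $W'=(W_t-W_{T/2})_{t\ge T/2}$, and denote its cost by $\Gamma'$. By Theorem 3.2, it has no optimal model for some bounded function $\xi$ of $W'$. Let $m,p^*,Z^\ell,Z^u,\pi$ refer to this problem. By Theorem 3.1, $Z^\ell$ starts strictly below $1$ and $Z^u$ strictly above $1$, so $0<\pi<1$.

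Let $Z\in\mathcal D$ be a model on $[0,T]$. Freezing the path $\omega$ of $W$ on $[0,T/2]$ gives, for almost every $\omega$, a martingale $Z^\omega$ for the problem on $[T/2,T]$. The initial values of these martingales average to $1$. By Fubini's theorem,
$$\Gamma(Z)=\int\Gamma'(Z^\omega)\,P(d\omega)\ge m(p^*)+p^*.$$
Equality holds for $Z_T=Z^u_T\mathbf 1_C+Z^\ell_T\mathbf 1_{C^c}$, for every $C\in\mathcal F_{T/2}$ of probability $\pi$. So there are infinitely many optimal models. ∎

### 3.3 Comparison with related results

For a positive rate, [10] gives existence and uniqueness for every $f$ considered here, so $\theta$ plays no role. For the time-consistent penalties of [10], integration by parts turns the penalty into $\mathbb E_Q\int_0^TS_th(\eta_t)\,dt$, where $\eta$ is the Girsanov kernel. This is convex in $Q$ whatever the sign of $\delta$. Of the two classes in [10], only the $f$-divergence class can therefore lose convexity.

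The criterion of [3, 15, 6] separates $\theta=1$ from $\theta<1$. Theorem 3.2 shows that the value of $\theta$ measures exactly how much deterministic negative discounting the problem tolerates. For random or sign-changing rates we have shown only that (A3) is sufficient.

There is also a formal interpretation, which is not used in the proofs. Let $\delta$ be deterministic and let $\xi$ be a function of $W_T$. Suppose that $Z_t=U(t,X_t,W_t)$, where $X_t=p+\int_0^tf'(Z_s)\,dS_s$. The martingale property of $Z$ leads to
$$\partial_tU+\dot S_t\,\partial_xf(U)+\tfrac12\Delta_WU=0.$$
This is a conservation law with flux $f$, and the pair $(Z^\ell_0,Z^u_0)$ corresponds to the two sides of a shock. Carmona and Delarue [4] study related links between forward–backward equations and conservation laws.

### 3.4 Examples: explicit critical horizons

Let the filtration be Brownian and let $\delta<0$ be constant.

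**1. Cressie–Read divergences.** For $\gamma>1$, let
$$f(x)=\frac{x^\gamma-1-\gamma(x-1)}{\gamma(\gamma-1)},$$
and for $\gamma=1$ let $f(x)=x\log x-x+1$. Then $w(x)=x^{2-\gamma}$.

If $1\le\gamma\le2$, then $w$ is concave and $T^*=\infty$. If $\gamma>2$, then $w$ is unbounded near $0$, whereas a finite concave majorant would be nondecreasing. Hence $\theta=0$. Existence then fails for some payoff, however small $|\delta|$ and $T$ are.

**2. Entropy with a Jensen–Shannon term.** For $c>0$, let
$$f(x)=x\log x-x+1+c\Big(x\log x-(1+x)\log\frac{1+x}2\Big).$$
Here $w(x)/x=(1+x)/(1+c+x)$, which increases from $1/(1+c)$ to $1$. For a positive concave function $\phi$ on $(0,\infty)$, the ratio $\phi(x)/x$ is nonincreasing. It follows that $\hat w(x)=x$ and $\theta=1/(1+c)$. An optimal model exists for all bounded payoffs exactly when
$$|\delta|\,T\le\log\Big(1+\frac1c\Big).$$

**3. Entropy with a Hellinger term.** For $c>0$, let $f(x)=x\log x-x+1+c(\sqrt x-1)^2$. Now $w(x)/x=(1+c/(2\sqrt x))^{-1}$, which increases from $0$ to $1$. So $\hat w(x)=x$, $\theta=0$ and $T^*=0$ for every $c>0$.

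The functions in Examples 2 and 3 satisfy every hypothesis placed on $f$ in [10]. The positivity of the rate therefore cannot be removed from the existence theorem there.

## 4 Appendix

**Lemma 4.1.** *Let $\varphi$ satisfy (H1), and let $Z\in\mathcal D$ with $\mathbb E\varphi(Z_T)<\infty$. For $s\le t$,*
$$\mathbb E[B_\varphi(Z_t,Z_s)|\mathcal F_s]=\mathbb E[\varphi(Z_t)|\mathcal F_s]-\varphi(Z_s).$$
*Moreover, (2.2) holds for every weight $k$.*

*Proof.* On $\{1/n<Z_s<n\}$, the identity follows from the martingale property. On $\{Z_s=0\}$ we have $Z_t=0$, so both sides vanish.

Put $U_t=\varphi(Z_t)$, which is a submartingale with $U_0=0$. By the identity just proved and summation by parts, the sum in (2.2) equals
$$\mathbb E\Big[k_TU_T-\sum_i(k_{t_{i+1}}-k_{t_i})U_{t_{i+1}}\Big].$$
Subtracting it from $I_{\varphi,k}(Z)$ leaves
$$\sum_i\int_{t_i}^{t_{i+1}}\mathbb E\big[\dot k_t\,(U_{t_{i+1}}-U_t)\big]\,dt,$$
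where $\dot k$ is a progressively measurable version of the derivative. We have $|\dot k|\le L$ and $\mathbb E[U_{t_{i+1}}-U_t|\mathcal F_t]\ge0$. So the $i$-th term is at most $(LT/j)\,\mathbb E[U_{t_{i+1}}-U_{t_i}]$ in absolute value. Summing over $i$ gives (2.2). ∎

The next lemma is known [1, 6]. We include the proof to cover the boundary.

**Lemma 4.2.** *If $g$ satisfies (H1) and $1/g''$ is concave, then $B_g$ is convex on*
$$\{(y,x):y\ge0,\ x>0\}\cup\{(0,0)\}.$$
*This set contains $(Z_t,Z_s)$ almost surely, for $Z\in\mathcal D$ and $s\le t$.*

*Proof.* For $x,y>0$, Taylor's formula gives
$$B_g(y,x)=\int_0^1(1-s)\,\frac{(y-x)^2}{(1/g'')(x+s(y-x))}\,ds.$$
The map $(a,b)\mapsto a^2/b$ is convex on $\mathbb R\times(0,\infty)$ and nonincreasing in $b$. So the integrand is convex in $(y,x)$.

Convexity extends to $y=0<x$ by continuity. It extends to $(0,0)$ by approximation with the points $(\varepsilon,\varepsilon)$, at which $B_g$ vanishes. The last assertion holds because $0$ is absorbing for $Z$. ∎

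**Lemma 4.3.** *Let $\psi$ be convex and $C^1$ on $\mathbb R$, and let $\Pi$ be the projection onto a closed interval. For every bounded random variable $Y$ under a probability $\nu$,*
$$\nu[\psi(\Pi Y)]-\psi(\nu[\Pi Y])\le\nu[\psi(Y)]-\psi(\nu[Y]).$$

*Proof.* Let $B(y,b)=\psi(y)-\psi(b)-\psi'(b)(y-b)$. This is the integral of $|\psi'(s)-\psi'(b)|$ over the segment between $b$ and $y$.

If $\Pi y\ne\Pi b$, the segment from $\Pi b$ to $\Pi y$ lies inside the segment from $b$ to $y$, with the same orientation. The monotonicity of $\psi'$ then gives $B(\Pi y,\Pi b)\le B(y,b)$. This inequality is trivial if $\Pi y=\Pi b$.

Take $b=\nu[Y]$. Then
$$\nu[\psi(\Pi Y)]-\psi(\nu[\Pi Y])=\nu[B(\Pi Y,\Pi b)]-B(\nu[\Pi Y],\Pi b)\le\nu[B(Y,b)],$$
and the last term equals $\nu[\psi(Y)]-\psi(\nu[Y])$. ∎

## References

[1] Bauschke H.H., Borwein J.M., Joint and separate convexity of the Bregman distance. In *Inherently Parallel Algorithms in Feasibility and Optimization and their Applications*, Elsevier, 23–36, 2001.

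[2] Bordigoni G., Matoussi A., Schweizer M., A stochastic control approach to a robust utility maximization problem. In *Stochastic Analysis and Applications, Abel Symposium 2005*, Springer, 125–151, 2007.

[3] Burbea J., Rao C.R., On the convexity of some divergence measures based on entropy functions. *IEEE Trans. Inform. Theory*, Vol. 28, 489–495, 1982.

[4] Carmona R., Delarue F., Singular FBSDEs and scalar conservation laws driven by diffusion processes. *Probab. Theory Related Fields*, Vol. 157, 333–388, 2013.

[5] Černý A., Ruf J., Schweizer M., Cash-invariant hull representation of divergence preferences. arXiv:2607.03305, 2026.

[6] Chafaï D., Entropies, convexity, and functional inequalities. *J. Math. Kyoto Univ.*, Vol. 44, 325–363, 2004.

[7] Delarue F., Lavigne P., Robust mean field control: stochastic maximum principle and variational mean field games. arXiv:2604.21641, 2026.

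[8] Delbaen F., Schachermayer W., A general version of the fundamental theorem of asset pricing. *Math. Ann.*, Vol. 300, 463–520, 1994.

[9] Dianetti J., Ferrari G., Fischer M., Nendel M., Submodular mean field games: existence and approximation of solutions. *Ann. Appl. Probab.*, Vol. 31, 2538–2566, 2021.

[10] Faidi W., Matoussi A., Mnif M., Optimal stochastic control problem under model uncertainty with non-entropy penalty. arXiv:1302.0442, 2013.

[11] Frittelli M., The minimal entropy martingale measure and the valuation problem in incomplete markets. *Math. Finance*, Vol. 10, 39–52, 2000.

[12] Hansen L.P., Sargent T.J., Turmuhambetova G., Williams N., Robust control and model misspecification. *J. Econom. Theory*, Vol. 128, 45–90, 2006.

[13] Hiriart-Urruty J.-B., Lemaréchal C., *Convex Analysis and Minimization Algorithms II*. Springer, 1993.

[14] Hu L., Wang R., Jensen gaps and the decomposition principle. arXiv:2610.33786, 2026.

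[15] Latała R., Oleszkiewicz K., Between Sobolev and Poincaré. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., Vol. 1745, 147–168, 2000.

[16] Maccheroni F., Marinacci M., Rustichini A., Ambiguity aversion, robustness, and the variational representation of preferences. *Econometrica*, Vol. 74, 1447–1498, 2006.

[17] Maenhout P., Vedolin A., Xing H., Generalized robustness and dynamic pessimism. NBER Working Paper 26970, 2020.

[18] Toland J.F., Duality in nonconvex optimization. *J. Math. Anal. Appl.*, Vol. 66, 399–415, 1978.

[19] Topkis D.M., Minimizing a submodular function on a lattice. *Oper. Res.*, Vol. 26, 305–321, 1978.
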